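# Which beam splitters certify Gaussian overlap? The arithmetic of rotation tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Gaussian states can be recognized by interfering a few copies on beam splitters. We ask how well a state with almost no overlap with any Gaussian state can pass such a test. We find the exact answer for every fixed number of modes, with no energy constraint, and it depends on the arithmetic of the transmissivity $\eta$. As the Gaussian overlap of one input tends to zero, the largest possible output purity tends to $1/H(\eta)$, where $H$ is a Weil height. This limit is $1/q$ for a reduced fraction $p/q$, and it vanishes exactly when $\eta$ is transcendental. It is attained by grid states built on number fields. We also solve the problem for identical inputs, and we determine the acceptance probability above which each rotation test of Girardi et al. certifies a Gaussian component. It is $3/4$ for the $\pi/4$ tests, $2/3$ for the $\pi/3$ test, and $0$ for the tests of full rotation invariance.

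## I. Introduction

Two copies of a pure state leave a beam splitter unentangled only if the state is Gaussian. Girardi et al. [1] built several Gaussianity tests on this symmetry. Their characterization holds for every nontrivial rotation, so the angle in a test appears to be a matter of experimental convenience.

The tests of full rotation invariance have since been proved robust, uniformly in the number of modes [2–4]. Those results concern acceptance probabilities near one. For example, acceptance above $7/8$ in the two-copy test forces a large Gaussian overlap [2]. For stabilizer states more is known: any constant advantage in the analogous test certifies a constant stabilizer overlap [5]. Ref. [1] asks whether those techniques extend to bosons.

Here we ask: *does the choice of angle affect what a rotation test can certify?* For states far from Gaussian it does, and we determine the dependence exactly.

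### A. Summary of results

**Beam splitters.** If one input has vanishing Gaussian overlap, a beam splitter creates at least $\log H(\eta)$ of Rényi-2 entanglement, whatever the other pure input is. The bound is sharp for every $\eta$.

**Identical inputs.** For two copies of one state the sharp constant depends on whether $\sqrt{(1-\eta)/\eta}$ lies in $\mathbb Q(\eta)$.

**Rotation tests.** We find the exact threshold of each rotation test in [1]. The fixed-angle circuits can be passed with constant advantage by states of vanishing Gaussian overlap. The continuous tests cannot.

Section II defines the problem and Sections III and IV state the results. The appendices contain the proofs.

## II. Preliminaries

Fix the number of modes $n$. The Gaussian overlap of a unit vector $\psi\in L^2(\mathbb R^n)$ is $F_{\mathcal G}(\psi)=\sup_g|\langle g|\psi\rangle|$, where $g$ ranges over pure Gaussian states.

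**Problem.** Given a function $f$ of a pure state, determine its *floor*
$$\operatorname{floor}f=\lim_{\varepsilon\downarrow0}\ \sup\{f(\psi):F_{\mathcal G}(\psi)\le\varepsilon\}.$$

Thus $f(\psi)\ge\operatorname{floor}f+\delta$ forces a positive lower bound on $F_{\mathcal G}(\psi)$ that is independent of $\psi$, for every $\delta>0$. No smaller number has this property.

A matrix $o\in O(k)$ acts on $k$ copies by $(U_o\Psi)(x)=\Psi(o^{-1}x)$. Write $c=\cos\theta$, $s=\sin\theta$, $t=\tan\theta$ and $\eta=c^2$. The beam splitter $U_\theta$ corresponds to $R_\theta=\left(\begin{smallmatrix}c&s\\-s&c\end{smallmatrix}\right)$. Let $P_\eta(\psi,\phi)$ be the purity of either marginal of $U_\theta(\psi\otimes\phi)$.

Let $r_\theta\in O(3)$ be the rotation about $(1,1,1)$. In particular,
$$r_{\pi/3}=\frac13\begin{pmatrix}2&-1&2\\2&2&-1\\-1&2&2\end{pmatrix}.$$
We number the tests as in [1].

- Tests 1 and 2 check invariance of $\psi^{\otimes2}$ under all $U_\theta$ and under $U_{\pi/4}$, respectively.
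- Test 2′ is the Hadamard test for $U_{\pi/4}$.
- Test 3 is a swap test on beam-splitter outputs. It accepts with probability $(1+P_{1/2}(\psi,\psi))/2$.
- Tests 4 and 5 check invariance of $\psi^{\otimes3}$ under all $r_\theta$ and under $r_{\pi/3}$, respectively.

## III. Beam splitters and heights

### A. Arbitrary inputs

For algebraic $\eta\in(0,1)$, let $q_\eta\prod_{j=1}^d(x-\eta_j)$ be its primitive minimal polynomial over $\mathbb Z$, with $q_\eta>0$. Define
$$H(\eta)=q_\eta\prod_{j=1}^d\big(|\eta_j|+|1-\eta_j|\big).$$
For transcendental $\eta$ put $H(\eta)=\infty$.

**Theorem 1.** *For every $n\ge1$ and $\eta\in(0,1)$,*
$$\operatorname{floor}\ \sup_\phi P_\eta(\psi,\phi)=\frac1{H(\eta)}.$$

For example, $H(p/q)=q$, $H(\cos^2\frac\pi8)=8$ and $H(\frac{\sqrt5-1}2)=2+\sqrt5$. The arithmetic–geometric mean inequality gives $H(\eta)\ge2^d$, because the minimal polynomial takes nonzero integer values at $0$ and $1$. The balanced beam splitter is therefore the unique one with the largest floor.

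The floor is discontinuous in $\eta$. This is possible because the limit defining it is not uniform in $\eta$.

For rational $\eta$ the optimal inputs are Gottesman–Kitaev–Preskill states, whose output entanglement was found in [7, 8]. The upper bound, and the construction for irrational $\eta$, are proved here.

The number $H(\eta)$ is known in additive combinatorics. With $\lambda=(1-\eta)/\eta$, it is the sharp constant in $|A+\lambda A|\ge(H-o(1))|A|$, conjectured by Krachun and Petrov and proved in general by Conlon and Lim [10]. Our optimal states are modelled on their extremal sets, but the proof does not use their theorem.

### B. Identical inputs

**Theorem 2.** *For every $n\ge1$ and $\eta\in(0,1)$, with $t=\sqrt{(1-\eta)/\eta}$,*
$$\operatorname{floor}P_\eta(\psi,\psi)=\begin{cases}1/H(\eta),&t\in\mathbb Q(\eta),\\[2pt] \max\{1/H(\eta)^2,\ 1/(8H(\eta))\},&t\notin\mathbb Q(\eta).\end{cases}$$

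The quantity $-\log P_{1/2}(\psi,\psi)$ has been proposed as a measure of non-Gaussianity [6]. By Theorem 2, its analogue at transmissivity $\eta$ diverges whenever $F_{\mathcal G}\to0$ if and only if $\eta$ is transcendental.

At $\eta=1/2$ the purity is proportional to the eighth power of the Gowers $U^3$ norm. The value $1/2$ there corresponds to the threshold $2^{-1/8}$ that Eisner and Tao found on cyclic groups [9].

## IV. The rotation tests

**Theorem 3.** *For every $n\ge1$, the acceptance probabilities have the following floors.*

| Test | 1 | 2 and 2′ | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Floor | $0$ | $3/4$ | $3/4$ | $0$ | $2/3$ |

For Tests 2 and 2′ the floor is attained by quasiperiodic combs supported on $\mathbb Z[\sqrt2]$.

The upper bounds in Theorems 1–3 share a proof in three steps.

1. We split a state into components whose characteristic functions concentrate on approximate groups.
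2. We show that a non-Gaussian component can contribute only if the relevant parameter lies in a number field $K$.
3. We bound its contribution by a product of constants, one for each completion of $K$.

The use of self-duality with additive combinatorics follows stabilizer testing [5]. Lifting a progression to a larger group follows Christ [11], and passing to a locally compact limit follows Hrushovski [12]. For $n=1$, Test 4 measures a Strichartz norm, so that case of Theorem 3 can also be read from [13].

The number of modes cannot in general be allowed to grow.

**Proposition 4.** *Let $\psi_n=n^{-1/2}\sum_j|4_j\rangle$, where $|4_j\rangle$ has four photons in mode $j$ and none elsewhere. Then $F_{\mathcal G}(\psi_n)=O(n^{-1/2})$, while*
$$\langle\psi_n^{\otimes2}|U_\theta|\psi_n^{\otimes2}\rangle=\cos^8\theta+\sin^8\theta+O(1/n).$$

The purity is at least the fourth power of the modulus of this amplitude. So no angle has floor zero uniformly in $n$.

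## V. Conclusion and future directions

All nontrivial rotations characterize Gaussian states, but the threshold at which a beam splitter certifies Gaussian overlap is set by the height of its transmissivity.

Two questions remain open. First, our compactness argument gives no rate, and for transcendental $\eta$ any rate must depend on its Diophantine properties. Second, we have not determined the floors when $n$ is unbounded. For Test 1, Proposition 4 and [2] place that floor between $35/64$ and $7/8$.

## Appendix A: Notation and standard results

Let $V=\mathbb R^{2n}$ be phase space, with Lebesgue measure divided by $(2\pi)^n$. The displacement operators satisfy $D_xD_rD_x^\dagger=e^{i\omega(x,r)}D_r$. The map $X\mapsto\chi_X(r)=\operatorname{Tr}[XD_r]$ is unitary from Hilbert–Schmidt operators to $L^2(V)$, and $X=\int\chi_X(r)D_{-r}\,dr$.

Write $\chi_{a,b}(r)=\langle b|D_r|a\rangle$, $\chi_a=\chi_{a,a}$ and $p_a=|\chi_a|^2$. Unitarity gives
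$$\int|\chi_{a,b}(r)|^2e^{i\omega(x,r)}dr=\overline{\chi_a(x)}\chi_b(x).\tag{A1}$$
So for a unit vector, $p_a$ is a probability density equal to its own symplectic Fourier transform. By Plancherel,
$$\int p_a(r)p_b(r-x)\,dr\le\int p_ap_b=\int|\chi_{a,b}|^4.\tag{A2}$$

Suppose a matrix $g$ acts on $Z^k$ preserving Haar measure, where $Z$ is a locally compact abelian group. Put
$$\Lambda_g(f;f')=\int_{Z^k}\prod_{i=1}^kf_i(z_i)\,f_i'((gz)_i)\,dz.$$
By Cauchy–Schwarz this multilinear form has norm at most one on $L^2(Z)$. Conjugation by $U_o$ composes a characteristic function with $o^{-1}$. Hence, with $Z=V$,
$$\big|\langle\otimes_ia_i'|U_o|\otimes_ia_i\rangle\big|^2\le\Lambda_o\big((|\chi_{a_i}|)_i;(|\chi_{a_i'}|)_i\big).\tag{A3}$$

The purity is $P_\eta(\psi,\phi)=\int p_\psi(cr)p_\phi(sr)\,dr$, so displacing an input does not change it. It is symmetric in $\psi,\phi$ because the two outputs have equal purity. Writing it as the expectation of a swap gives
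$$P_\eta(\psi,\phi)=\langle\psi\psi\phi\phi|U_W|\psi\psi\phi\phi\rangle,\qquad W=I-uu^{\mathsf T},\quad u=(c,-c,s,-s).\tag{A4}$$
With $\Delta=\operatorname{diag}(1,1,t,t)$, the involution $w=\Delta W\Delta^{-1}$ is
$$wz=z-\Sigma(z)\,b,\qquad\Sigma(z)=z_1-z_2+z_3-z_4,\quad b=(\eta,-\eta,1-\eta,\eta-1).\tag{A5}$$

We use the following results.

- **Ruzsa covering [14].** If $A,B\subset V$ are nonempty, bounded and open, and $|A+B|\le C|B|$, then at most $C$ translates of $B-B$ cover $A$.
- **Freiman's theorem [14].** A finite $A\subset\mathbb Z^d$ with $|A+A|\le C|A|$ lies in a translate of $\{\sum_{i\le\nu}n_iv_i:|n_i|\le N_i\}$, with $N_i\ge1$. Both $\nu$ and $\prod(2N_i+1)/|A|$ are bounded in terms of $C$.
- **Reduced bases [15].** Every lattice in $\mathbb R^\nu$ has a basis such that $|x_i\gamma_i|\le C_\nu|\sum_jx_j\gamma_j|$ for all $i$ and all real $x_j$.
- **Esseen's inequality [14].** A real random variable $X$ lies in any given interval of length $h$ with probability at most $Ch\int_{|\tau|\le1/h}|\mathbb Ee^{i\tau X}|\,d\tau$.
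- **Lieb's inequality [16].** For unit $f,f'\in L^2(\mathbb R^d)$, let $A(x,\xi)=\int f(y)f'(y-x)e^{2\pi i\xi\cdot y}dy$. Then $\iint|A|^{2\alpha}\le\alpha^{-d}$ for $\alpha\ge1$.

Finally, let $K\ni\eta$ be a number field with ring of integers $\mathcal O$. For a place $v$, let $|x|_v$ be the factor by which $x$ scales Haar measure on the completion $K_v$. The denominator ideal $\mathfrak a=\{x\in\mathcal O:\eta x\in\mathcal O\}$ satisfies the standard identities
$$\mathfrak a^{-1}=\mathcal O+\eta\mathcal O,\qquad[\mathcal O:\mathfrak a]=\prod_{v\text{ finite}}\max(1,|\eta|_v)=q_\eta^{[K:\mathbb Q(\eta)]}.\tag{A6}$$

## Appendix B: Decomposition into sectors

In Appendices B–D, vectors, sets and maps are sequences indexed by $m\in\mathbb N$, and the index is usually suppressed. Limits are taken along a fixed free ultrafilter. Statements need only hold on a set of indices in that ultrafilter. "Fixed", "bounded" and "bounded below" (away from zero) refer to dependence on $m$, and $C$ denotes fixed constants.

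Bounded sequences of vectors, modulo null sequences, form a Hilbert space $\mathbf H$. Call a vector *Gaussian-free* if it is orthogonal to every sequence of Gaussian states. A maximizing sequence for a floor is Gaussian-free, so it suffices to bound each quantity on such vectors.

Let $\mathcal A$ consist of the operator sequences $X$ of bounded Hilbert–Schmidt norm with the following property: for every $\varepsilon>0$ there is $X'$ with $\|X-X'\|_2\le\varepsilon$ and $\|\chi_{X'}\|_1$ bounded. Since $|\chi_{XY}|\le|\chi_X|*|\chi_Y|$, this is a $*$-algebra. It is closed under $\|\cdot\|_2$-approximation and under multiplication by sequences of displacements. Each $X\in\mathcal A$ satisfies
$$\lim_{\delta\downarrow0}\lim_m\int_{|\chi_X|\le\delta}|\chi_X|^2=0,\tag{B1}$$
because the integral is at most $\delta\|\chi_{X'}\|_1+\varepsilon\|X\|_2$.

Call $a\in\mathbf H$ *tight* if $|a\rangle\langle a|\in\mathcal A$. Gaussian sequences are tight, since $\|\chi_g\|_1=2^n$. The *sector* of a tight $a\ne0$ is $\{b:|b\rangle\langle a|\in\mathcal A\}$.

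**Lemma 5.** *Sectors are closed, displacement-invariant subspaces of tight vectors, and any two are equal or orthogonal. Every $\psi\in\mathbf H$ is an orthogonal sum $\psi_0+\sum_{j\ge1}\psi_j$, where the $\psi_j$ with $j\ge1$ lie in distinct sectors and $\int p_{\psi_0}^2\to0$. If $\psi$ is Gaussian-free, so is each $\psi_j$.*

*Proof.* A sector is a closed invariant subspace by the properties of $\mathcal A$. Multiplying rank-one operators shows that each of its nonzero vectors is tight and has the same sector. If $a,b$ are tight and not orthogonal, then $|a\rangle\langle a|b\rangle\langle b|\in\mathcal A$, so their sectors agree.

Let the $\psi_j$ be the nonzero projections of $\psi$ onto sectors, and let $\psi_0$ be the remainder. A Gaussian sequence $g$ that overlaps $\psi_j$ lies in its sector, so $\langle g|\psi\rangle=\langle g|\psi_j\rangle$. This proves the last claim.

It remains to show that a unit vector $\zeta$ with $\beta=\lim\int p_\zeta^2>0$ overlaps some tight vector.

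Define $B$ by $\chi_B=p_\zeta\chi_\zeta$. Then $B=B^\dagger\in\mathcal A$, $\|B\|_2\le1$ and $\langle\zeta|B|\zeta\rangle\to\beta$. The $j$th largest modulus of an eigenvalue of $B$ is at most $j^{-1/2}$. Choose $\tau\in(0,\beta)$ different from the limits of these moduli. The spectral projection $\Pi=1_{|B|>\tau}$ then has fixed finite rank, and $\lim\|\Pi\zeta\|^2\ge\beta-\tau>0$.

There are fixed spectral gaps around $\pm\tau$. Hence $\Pi=Bh(B)$ for a fixed continuous function $h$. Approximating $h$ uniformly by polynomials gives $\Pi\in\mathcal A$.

Thus $\Pi\mathcal A\Pi$ acts as a unital $*$-algebra on the finite-dimensional space $\Pi\mathbf H$. It has a minimal projection $\Pi_0$ with $\Pi_0\zeta\ne0$. Let $N$ be its rank. By minimality, $\Pi_0D_r\Pi_0$ is a scalar multiple of $\Pi_0$ in the limit, for every sequence $r$.

Suppose $N\ge2$, and take orthonormal $a,b$ in the range of $\Pi_0$. Since $r$ is arbitrary, the functions
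$$\chi_{a,b},\qquad\chi_a-\chi_{\Pi_0}/N,\qquad\chi_b-\chi_{\Pi_0}/N$$
tend to zero uniformly. They are bounded in $L^2$, so they tend to zero in $L^4$. The equality in (A2) gives $\|\chi_{\Pi_0}\|_4\to0$. With (B1) this forces $\|\Pi_0\|_2\to0$, which is false. So $N=1$, and the range of $\Pi_0$ is spanned by a tight vector that overlaps $\zeta$. ∎

Write $A\lesssim B$ if boundedly many translates of $B$ cover $A$. Write $A\sim B$ if also $B\lesssim A$. An *approximate group* is a sequence of symmetric, relatively compact open sets $S\subset V$, with measure bounded above and below, such that $S+S\lesssim S$.

**Lemma 6.**

1. *If $S,S'$ are approximate groups and $|S\cap(x+S')|$ is bounded below for some sequence $x$, then $S\sim S'$.*
2. *The set $\mathcal K(S)=\{\lambda\in\mathbb R:\lambda S\lesssim S\}$ is a field, and $\lambda S\sim S$ for its nonzero elements.*
3. *For a tight unit vector $a$, put $S_\delta=\{|\chi_a|>\delta\}$. For small fixed $\delta$, the set $S(a)=S_\delta+S_\delta$ is an approximate group, and $S_{\delta'}\lesssim S(a)$ for every fixed $\delta'>0$.*
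4. *If $S(a)\sim S(b)$, then some displacement of $a$ overlaps $b$. In particular, $a$ and $b$ lie in the same sector.*

*Proof.* (1) Put $A=S\cap(x+S')$. Since $|S+A|\le|S+S|\le C|A|$, Ruzsa covering gives $S\lesssim A-A\lesssim S'$. The converse is symmetric.

(2) The relation $S+S\lesssim S$ makes $\mathcal K(S)$ a ring. If $0\ne\lambda\in\mathcal K(S)$, then $\lambda S$ meets some translate of $S$ in measure bounded below. By (1), $\lambda S\sim S$, so $\lambda^{-1}\in\mathcal K(S)$.

(3) By (B1), $|S_\delta|$ is bounded below for small $\delta$. We claim that the fivefold sumset of $S_\delta$ has bounded measure for every fixed $\delta>0$.

Put $X=|a\rangle\langle a|$. For $r_1,\dots,r_5\in S_\delta$ we have $|\operatorname{Tr}[XD_{r_1}\cdots XD_{r_5}]|>\delta^5$. Replace the last four copies of $X$ by a sufficiently close $X'$ with $\|\chi_{X'}\|_1$ bounded. Expanding $X'$ in displacements gives
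$$\big(|\chi_{X'}|^{*4}*|\chi_a|\big)(r_1+\dots+r_5)\ge\delta^5/2.$$
This convolution is bounded in $L^2$, which proves the claim. Ruzsa covering with $B=S_\delta$ now gives both assertions.

(4) The convolution of the indicators of $S_\delta(a)$ and $S_\delta(b)$ has integral bounded below and support of bounded measure. So $\int p_a(r)p_b(r-x)\,dr$ is bounded below for some $x$. By (A2), so is $\sup|\chi_{a,b}|$. ∎

For any nonzero tight vector, $S(a)$ refers to its normalization.

**Lemma 7.** *Let $k\ge2$, and let $o\in O(k)$ have no zero entry. Suppose $\lim\langle\otimes a_i'|U_o|\otimes a_i\rangle\ne0$. Then none of the $2k$ vectors has $\int p^2\to0$. If all are tight, then $S(a_i')\sim o_{il}S(a_l)$ for all $i,l$.*

*Proof.* Normalize the vectors. The squared amplitude is at most the expectation of $|a_i'\rangle\langle a_i'|$ in the $i$th output marginal. This is at most
$$\int|\chi_{a_i'}(r)|\prod_l|\chi_{a_l}(o_{il}r)|\,dr\le C\|\chi_{a_i'}\|_4\|\chi_{a_1}\|_4\|\chi_{a_2}\|_2.$$
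The same argument applies to the adjoint, which proves the first claim.

For the second, (A3) and (B1) show that the set
$$\{z:z_l\in S_\delta(a_l),\ (oz)_i\in S_\delta(a_i')\text{ for all }i,l\}$$
has measure bounded below for small $\delta$. By Fubini we can fix all coordinates but $z_l$ so that the remaining slice has measure bounded below. Now apply parts 3 and 1 of Lemma 6. ∎

## Appendix C: The number field of a sector

Throughout this appendix, $a$ is a tight, Gaussian-free unit vector, $S=S(a)$ and $\lambda\in\mathcal K(S)$.

### 1. A lattice model

A *model of rank $\nu$* consists of a Euclidean norm $\|\cdot\|$ on $V$, a full lattice $\Gamma\subset\mathbb R^\nu$ and a linear map $L:\mathbb R^\nu\to V$, all depending on $m$. Let $E\subset V$ be the open unit ball of this norm. Give $V\times\mathbb R^\nu$ the product Euclidean norm, and set
$$G=V\times\Gamma,\qquad\Theta(y,\gamma)=y+L\gamma,\qquad Q(R)=\{\Theta\xi:\xi\in G,\ \|\xi\|<R\}.$$
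Cutting a ball into pieces of small diameter shows that $Q(R)\sim Q(1)$ for every fixed $R>0$.

**Lemma 8.** *There is a model with $Q(1)\sim S$ such that:*

- **(M1)** *For every fixed $R$, the map $\Theta$ is injective on $\{\xi\in G:\|\xi\|\le R\}$.*
- **(M2)** *The lattice $\Gamma$ has a reduced basis with $|\gamma_i|\to0$ for all $i$.*

*Proof.* For each $m$, choose $\epsilon$ so small that the cubes $x+[0,\epsilon)^{2n}$ contained in $S$, with $x\in\epsilon\mathbb Z^{2n}$, fill half of $S$. Their corners form a set $A$. The cubes at $A+A$ lie in $S+S$, so $|A+A|\le C|A|$.

Apply Freiman's theorem, and take $\Gamma=\prod N_i^{-1}\mathbb Z$, $Le_i=N_iv_i$ and $\|y\|=|y|/\epsilon$. For a large fixed $R$, the set $Q(R)$ has bounded measure, and a translate of it contains half of $S$. Lemma 6 gives $Q(1)\sim S$.

Among models with $Q(1)\sim S$, choose one of least rank.

If (M1) fails, there is a nonzero bounded $\xi=(-L\gamma,\gamma)\in G$, and we may take $\gamma$ primitive. Project orthogonally onto $\xi^\perp$. The map $\Theta$ factors through this projection. The image of $G$ is the orthogonal sum of a copy of $V$ and a lattice of rank $\nu-1$. This gives a model with $Q(1)\subset Q'(1)\subset Q(1+\|\xi\|)$, contradicting minimality.

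If a reduced basis vector $\gamma_i$ has length bounded below, its coefficient takes boundedly many values on the unit ball of $G$. Deleting $\gamma_i$ gives a model with $Q(1)\lesssim Q'(2)\subset Q(2)$, again a contradiction. ∎

Fix this model.

**Lemma 9.** *There are a linear map $T$ on $V\times\mathbb R^\nu$ of bounded norm and a fixed integer $M\ge1$ such that $T|_V=\lambda$, $\Theta T=\lambda\Theta$ and $MTG\subset G$.*

*Proof.* Let $N$ translates of $Q(1)$ cover $\lambda Q(1)$, and put $\xi=(0,\gamma_i)$. Suppose $h$ is a positive integer with $hN\|\xi\|<1$. Two of the points $lh\lambda\Theta\xi$, for $0\le l\le N$, lie in the same translate. Hence
$$lh\lambda\Theta\xi\in Q(2)\quad\text{for some }1\le l\le N.\tag{C1}$$
By (M2) we may take $h=1$. This gives $1\le j\le N$ and $\xi'\in G$ with $\Theta\xi'=j\lambda\Theta\xi$ and $\|\xi'\|<2$.

We claim that $\|\xi'\|\le4N^2\|\xi\|$. Assume $\xi'\ne0$, and choose a positive integer $h'$ with $2\le h'\|\xi'\|\le4$. If $h'jN\|\xi\|<1$, then (C1) with $h=h'j$ gives $\Theta(lh'\xi')\in Q(2)$. But $2\le\|lh'\xi'\|\le4N$, which contradicts (M1). Thus $h'N^2\|\xi\|\ge1$, proving the claim.

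Define $T(0,\gamma_i)=\xi'/j$, $T|_V=\lambda$ and $M=N!$. The map $T$ is bounded because the basis is reduced. ∎

Let $\bar T$ be the induced map on the quotient $\mathbb R^\nu$. In the basis $(\gamma_i)$, the map $M\bar T$ is an integer matrix with bounded eigenvalues. So the characteristic polynomial $f$ of $\bar T$ is a fixed element of $\mathbb Q[x]$.

The next lemma is where we use that $a$ is Gaussian-free. The multiplicity two will compensate for the square in (A3).

**Lemma 10.** *The number $\lambda$ is a root of $f$ of multiplicity $e\ge2$. In particular, it is algebraic. Its minimal polynomial $\mathfrak m$ satisfies $\mathfrak m(T)=0$, and $f$ is proportional to $\mathfrak m^e$.*

*Proof.* Write $f=(x-\lambda)^ef_1$ with $f_1(\lambda)\ne0$, and suppose $e\le1$. The splitting $V\oplus\ker\Theta$ is $T$-invariant, and $T$ has characteristic polynomial $f$ on the second summand. Therefore the bounded map $J=f_1(T)/f_1(\lambda)$ has range $V\times Y$ with $\dim Y\le1$. Since $\Theta J=\Theta$,
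$$Q(1)\subset CE+LY.\tag{C2}$$
After applying a Gaussian unitary, Williamson's theorem lets us assume $E=\{\sum_j|r_j|^2/R_j^2<1\}$. Here $r_j\in\mathbb R^2$ belongs to mode $j$, and $R_1$ is the smallest radius.

Suppose $R_1$ is bounded below. Since $|E|$ is bounded, all radii are bounded. By Lemma 6(1), $S\sim E\sim S(\text{vacuum})$. Lemma 6(4) then shows that $a$ overlaps a Gaussian sequence, a contradiction.

So $R_1\to0$. Choose a standard unit vector $u$ in the plane of mode 1 with $\omega(u,LY)=0$. By (C2), $|\omega(u,r)|\le CR_1$ on $Q(1)$. Some translate of $Q(1)$ has $p_a$-probability bounded below.

By (A1), when $r$ has density $p_a$, the random variable $\omega(u,r)$ has characteristic function $p_a(\tau u)$. Esseen's inequality shows that this function has average bounded below on $|\tau|\le1/R_1$. By Lemma 6(3), a fraction bounded below of these $\tau$ have $\tau u$ in a single translate of $Q(1)$.

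Any two such values satisfy $(\tau-\tau')u\in Q(2)$. By (M1), for each fixed $R$, no such pair has $2R_1\le|\tau-\tau'|\le RR_1$. The fraction is therefore at most $4/R$ for every fixed $R$, a contradiction. Hence $e\ge2$.

Finally, take $\mathfrak m\in\mathbb Z[x]$. The bounded map $M^{\deg\mathfrak m}\mathfrak m(T)$ sends $G$ into $G\cap\ker\Theta$. It vanishes on $V$, and by (M1) on each $(0,\gamma_i)$. So $\mathfrak m(T)=0$. Irreducibility of $\mathfrak m$ gives the claim about $f$. ∎

### 2. A product over places

Put $K=\mathbb Q(\lambda)$. For $g\in GL_k(K)$ with $\det g=\pm1$, let $\kappa_v(g)\le1$ be the norm of $\Lambda_g$ on $L^2(K_v)$. Put $\kappa(g)=\prod_v\kappa_v(g)$.

**Proposition 11.** *Let $o\in O(k)$, and let $\Delta$ be a positive diagonal matrix such that $g=\Delta o\Delta^{-1}$ has entries in $K$. If $a_1,\dots,a_k$ are tight unit vectors with $\Delta_iS(a_i)\sim S$, then*
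$$\lim|\langle\otimes a_i|U_o|\otimes a_i\rangle|\le\kappa(g).$$

*Proof.* Apply (A3), rescale the variables by $\Delta$, and truncate using (B1). It then suffices to prove
$$\lim\Lambda_g(f;f)\le\kappa(g)^2$$
for uniformly bounded $f_i\ge0$ with $\|f_i\|_2\le1$, supported in a set $\Omega=\bigcup_{j\le C}(x_j+Q(1))$.

*Step 1: the limit group.* Fix a finite set of primes $\ell$, and put $Z=\mathbb R^\nu\times\prod_\ell\mathbb Q_\ell^\nu$. For $\gamma=\sum n_i\gamma_i$ with rational coefficients, let $\iota(\gamma)\in Z$ have real component $\gamma$ and each $\ell$-adic component $(n_i)_i$.

On each factor of $Z$, the matrices of $\bar T$ lie in a compact set and so converge. Their limits are annihilated by $\mathfrak m$ and have characteristic polynomial proportional to $\mathfrak m^e$. They make $Z$ a $K$-module isomorphic to $\prod_vK_v^e$, where $v$ runs over the infinite places and the places above the chosen primes.

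*Step 2: an equivariant map.* Consider the sequences $\Theta(y,\gamma)$ with $(y,\gamma)$ bounded and $N\gamma\in\Gamma$ for some fixed positive integer $N$. By Lemma 9 they form a $K$-subspace of the space of all sequences in $V$, taken modulo the ultrafilter. On this subspace define
$$\Phi(\Theta(y,\gamma))=\lim\iota(\gamma).$$
This is well defined by (M1) and $K$-linear by Lemma 9. Extend it $K$-linearly to all sequences.

Define $\Phi_m:\Omega\to Z$ by $\Phi_m(x_j+\Theta(y,\gamma))=\Phi(x_j)+\iota(\gamma)$, where $\|(y,\gamma)\|<1$ and $j$ is least possible. These maps take values in a fixed compact set. Moreover, $\lim\Phi_m(z)=\Phi(z)$ for every sequence $z\in\Omega$. Applying them coordinatewise, we obtain
$$\Phi_m(gz)-g\Phi_m(z)\to0\quad\text{uniformly on }\Omega^k\cap g^{-1}\Omega^k,\tag{C3}$$
since a sequence violating this would violate the $K$-linearity of $\Phi$.

*Step 3: the limit measures have densities.* The image of $f_i^2\,dr$ under $\Phi_m$ is dominated by a sum of boundedly many fixed translates of
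$$C|E|\sum_{\gamma\in\Gamma,\,|\gamma|<1}\delta_{\iota(\gamma)}.$$
This measure has bounded mass, because the sets $L\gamma+E$ are disjoint subsets of $Q(2)$. By (M2), for every fixed $N$, each coset of $N\Gamma$ equidistributes in the unit ball. So the measure converges to a multiple of Haar measure on the unit ball times $\prod_\ell\mathbb Z_\ell^\nu$. Hence the image of $f_i^2\,dr$ converges weakly to a bounded, compactly supported density $F_i^2$, with $\|F_i\|_2\le1$.

*Step 4: passing to the limit.* Write $\mathbf f=\otimes f_i$ and $\mathbf F=\otimes F_i$. For any continuous $h>0$ on $Z^k$,
$$2\,\mathbf f(z)\mathbf f(gz)\le h(g\Phi_mz)\,\mathbf f(z)^2+\frac{\mathbf f(gz)^2}{h(g\Phi_mz)}.$$
Integrate over $\Omega^k\cap g^{-1}\Omega^k$, and use (C3) in the second term. Since $g$ preserves measure on both $V^k$ and $Z^k$,
$$2\lim\Lambda_g(f;f)\le\int_{Z^k}\Big[h(gx)\mathbf F(x)^2+\frac{\mathbf F(gx)^2}{h(gx)}\Big]dx.$$
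Let $h(gx)$ approximate $(\mathbf F(gx)+\varepsilon)/(\mathbf F(x)+\varepsilon)$, and then let $\varepsilon\downarrow0$. This gives $\lim\Lambda_g(f;f)\le\Lambda_g(F;F)$.

The norm of $\Lambda_g$ on a product of groups is at most the product of its norms on the factors, as one sees by integrating one factor at a time. So $\Lambda_g(F;F)\le\prod_v\kappa_v(g)^e$. Since $e\ge2$ and the finite set of primes was arbitrary, the claim follows. ∎

**Lemma 12.** *For every number field $K\ni\eta$, we have $\kappa(w)\le H(\eta)^{-[K:\mathbb Q(\eta)]}$. Also $\kappa(R_{\pi/4})\le1/2$ over $\mathbb Q(\sqrt2)$, and $\kappa(r_{\pi/3})\le1/3$ over $\mathbb Q$.*

*Proof.* Apply Cauchy–Schwarz to $\Lambda_g$, placing $f_i'$ and all $f_l$ with $l\ne i$ in one factor and the remaining functions in the other. Changing variables in each factor gives
$$\kappa_v(g)\le|g_{ii}(g^{-1})_{ii}|_v^{-1/2}.$$
This proves the last two claims, since $|1/\sqrt2|_v=2$ at the place above $2$, and $|2/3|_3=3$. Since $w^{-1}=w$ and $w_{33}=\eta$, it also gives $\kappa_v(w)\le1/\max(1,|\eta|_v)$.

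At an infinite place, identify $K_v$ with $\mathbb R^d$, where $d\in\{1,2\}$. Let $\eta_v$ be the image of $\eta$. Take smooth, compactly supported unit functions, and let $A_i$ be the function in Lieb's inequality for $(f_i,f_i')$. Fourier inversion in $\Sigma(z)$ gives
$$\Lambda_w(f;f')=\iint e^{-2\pi i\xi\cdot x}\prod_{i=1}^4A_i\big(b_ix,(-1)^{i+1}\xi\big)\,d\xi\,dx.\tag{C4}$$
Put $h=|\eta_v|+|1-\eta_v|$, $\alpha=h/|\eta_v|$ and $\beta=h/|1-\eta_v|$. Apply Hölder's inequality with exponents $(2\alpha,2\alpha,2\beta,2\beta)$, and then Lieb's inequality. This bounds (C4) by
$$(\alpha|\eta_v|)^{-d/\alpha}(\beta|1-\eta_v|)^{-d/\beta}=h^{-d}.$$
Multiply over all places and use (A6). ∎

## Appendix D: Upper bounds

Let $\psi$ be a Gaussian-free unit vector. Decompose it by Lemma 5, and put $x_j=\|\psi_j\|^2$. Amplitudes are bounded multilinear forms on $\mathbf H$, so we may expand them in these components. By Lemma 7, every term containing a remainder $\psi_0$ vanishes.

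**Theorem 1.** Decompose $\phi$ as well, and expand (A4). Consider a nonzero term, with input sets $S_i$ and output sets $S_i'$. Lemma 7 gives
$$S_1'\sim s^2S_1\sim c^2S_2\sim csS_3\sim csS_4,\qquad S_2'\sim c^2S_1\sim csS_3,\qquad S_3'\sim S_4'\sim csS_1.$$
Thus $s^2S_1\sim c^2S_1$. The field $\mathcal K(S_1)$ therefore contains $t^2$, and hence $\eta$. It follows that
$$S_1\sim S_2\sim S_1'\sim S_2',\qquad S_3\sim S_4\sim S_3'\sim S_4'\sim tS_1.$$
By Lemma 6(4), the term is $\langle\psi_j\psi_j\phi_l\phi_l|U_W|\psi_j\psi_j\phi_l\phi_l\rangle$ for some $j,l$.

By Lemma 10, no such term exists when $\eta$ is transcendental. Otherwise apply Proposition 11 with $\lambda=\eta$ and $g=w$, followed by Lemma 12. The term is at most $\|\psi_j\|^4\|\phi_l\|^4/H(\eta)$. The sum over $j,l$ is at most $1/H(\eta)$.

**Theorem 2.** By Theorem 1, only algebraic $\eta$ with $t\notin\mathbb Q(\eta)$ remains. A nonzero term $(j,l)$ satisfies $S(\psi_l)\sim tS(\psi_j)$ and $t^2\in\mathcal K(S(\psi_j))$. So each index determines the other, symmetrically. The contributing indices split into singletons and disjoint pairs.

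For a singleton, $t\in\mathcal K(S(\psi_j))$. Proposition 11 with $\lambda=t$ bounds its contribution by $x_j^4/H^2$. A pair contributes at most
$$\frac{2x_j^2x_l^2}{H}\le\frac{(x_j+x_l)^4}{8H}.$$
Since $\sum x_j\le1$, the total is at most $\max\{1/H^2,1/(8H)\}$.

**Theorem 3.** Test 3 is the case $\eta=1/2$ of Theorem 2.

For Tests 2, 2′ and 5, the acceptance probability is at most $(1+\operatorname{Re}\langle U\rangle)/2$, where $U$ is the rotation being tested.

For $U_{\pi/4}$, Lemmas 6 and 7 leave only the terms $\langle\psi_l\psi_l|U_{\pi/4}|\psi_j\psi_j\rangle$ with $S(\psi_l)\sim\sqrt2S(\psi_j)$. The indices again form singletons and disjoint pairs. A singleton contributes at most $x_j^2/2$, by Proposition 11 with $\lambda=\sqrt2$ and Lemma 12. A pair contributes at most $2x_jx_l\le(x_j+x_l)^2/2$, by unitarity. So the amplitude is at most $1/2$, and the acceptance probability is at most $3/4$.

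The entries of $r_{\pi/3}$ are nonzero rationals, so all six indices in a nonzero term agree. Proposition 11 with $\lambda=1$ bounds the amplitude by $\sum x_j^3/3\le1/3$. The acceptance probability is at most $2/3$.

For Tests 1 and 4, consider any $o$ without zero entries. By Lemma 7, a nonzero term forces $o_{11}o_{22}/(o_{12}o_{21})\in\mathcal K(S_1)$, so this ratio is algebraic by Lemma 10. The ratio equals $-c^2/(1-c^2)$ for $R_\theta$, and $-(1+2c)/(2-2c)$ for $r_\theta$.

If $\cos\theta$ is transcendental, the modulus of each amplitude therefore has floor zero. So it tends to zero in the ordinary sense along every sequence with $F_{\mathcal G}\to0$. This covers all but countably many $\theta$. The acceptance probabilities are the averages of these amplitudes over $\theta$, and dominated convergence finishes the proof. ∎

## Appendix E: Optimal states

It suffices to treat $n=1$. Appending vacuum modes changes none of the tests. It also preserves $F_{\mathcal G}$, because projecting some modes of a Gaussian state onto the vacuum leaves a Gaussian vector of norm at most one.

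**Lemma 13.** *Let $K\subset\mathbb R$ be a number field, and let $g=\Delta o\Delta^{-1}\in GL_k(K)$ with $o\in O(k)$ and $\Delta$ positive diagonal. Let $\mathbf I=\prod I_i$ be a product of nonzero fractional ideals, and let $f_i$ be positive centered Gaussians of unit $L^2$ norm on $K\otimes\mathbb R$. Define unit vectors*
$$\psi_i(x)\propto\sum_{\alpha\in I_i:\ f_i(\alpha/R)\ge e^{-R}f_i(0)}f_i(\alpha/R)\,e^{-(x-\alpha/\Delta_i)^2/2\epsilon^2}.$$
*As $\epsilon\to0$ and then $R\to\infty$, we have $F_{\mathcal G}(\psi_i)\to0$ and*
$$\langle\otimes\psi_i|U_o|\otimes\psi_i\rangle\to\frac{\Lambda_g(f;f)}{[\mathbf I:\mathbf I\cap g^{-1}\mathbf I]},$$
*where $\Lambda_g$ is taken over $K\otimes\mathbb R$.*

*Proof.* For fixed $R$ there are finitely many peaks, and they become orthogonal as $\epsilon\to0$. The unitary $U_o$ carries the product peak indexed by $z\in\mathbf I$ to the one indexed by $gz$. With $\mathbf f=\otimes f_i$, the amplitude therefore tends to the ratio of truncated sums
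$$\sum_{z\in\mathbf I\cap g^{-1}\mathbf I}\mathbf f(z/R)\,\mathbf f(gz/R)\Big/\sum_{z\in\mathbf I}\mathbf f(z/R)^2.$$
These are Riemann sums over lattices in $(K\otimes\mathbb R)^k$, which gives the stated limit.

For fixed $R$, a Gaussian state of position width at least $\sqrt\epsilon$ has overlap $o(1)$ with every normalized peak. A narrower one has overlap $o(1)$ with all but at most one peak. Both estimates are uniform. So $\limsup_{\epsilon\to0}F_{\mathcal G}(\psi_i)$ is at most the largest normalized coefficient, which tends to zero as $R\to\infty$. ∎

For $g=w$ we always take $f_i(y)\propto\prod_{v\mid\infty}\exp(-\pi|y_v|^2/|b_{i,v}|)$, where $b_{i,v}$ is the image of $b_i$ at $v$. At each infinite place,
$$A_i(b_ix,\pm\xi)=\exp\Big(\pm i\pi\,\xi\cdot b_{i,v}x-\tfrac\pi2|b_{i,v}|\big(|x|^2+|\xi|^2\big)\Big).$$
The phases in (C4) cancel, because $b_1-b_2+b_3-b_4=2$. Hence
$$\Lambda_w(f;f)=\prod_{v\mid\infty}\big(|\eta_v|+|1-\eta_v|\big)^{-[K_v:\mathbb R]}.\tag{E1}$$

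**Theorem 1.** Take $K=\mathbb Q(\eta)$, $I_1=I_2=\eta\mathfrak a$ and $I_3=I_4=(1-\eta)\mathfrak a$. By (A6), $\Sigma$ maps $\mathbf I$ onto $\mathcal O$. By (A5), a point $z\in\mathbf I$ has $wz\in\mathbf I$ exactly when $\Sigma(z)\in\mathfrak a$. The index is therefore $q_\eta$. With (E1), the purity tends to $1/H(\eta)$.

**Theorem 2.** Take $K=\mathbb Q(t)$, $I_1=I_2=\mathcal O$ and $I_3=I_4=t\mathcal O$. Since $t^2=(1-\eta)/\eta$, the four states coincide.

Now $\Sigma$ maps $\mathbf I$ onto $\mathfrak b=\mathcal O+t\mathcal O$. We have $wz\in\mathbf I$ exactly when $\Sigma(z)\in\eta^{-1}(\mathcal O\cap t^{-1}\mathcal O)=\eta^{-1}\mathfrak b^{-1}$. Also
$$\eta\mathfrak b^2=\eta\mathcal O+(1-\eta)\mathcal O=\mathfrak a^{-1}.$$
So the index is $[\mathcal O:\mathfrak a]$, and the purity tends to $H(\eta)^{-[\mathbb Q(t):\mathbb Q(\eta)]}$.

To obtain $1/(8H)$, take the pair $\psi,\phi$ constructed for Theorem 1. Translate $\phi$ so that $\langle\psi|\phi\rangle\to0$, and normalize $\psi+\phi$. Its Gaussian overlap tends to zero. Both wavefunctions are nonnegative, so every term in the expansion of (A4) is nonnegative. Two of these terms contribute $(P_\eta(\psi,\phi)+P_\eta(\phi,\psi))/16+o(1)$, which tends to $1/(8H)$.

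**Theorem 3.** For $R_{\pi/4}$, take $\Delta=I$, $I_1=I_2=\mathbb Z[\sqrt2]$ and standard Gaussians. Both conjugates of the matrix are orthogonal, so $\Lambda=1$. The lattice condition is $z_1+z_2\in\sqrt2\,\mathbb Z[\sqrt2]$, which has index two. The amplitude tends to $1/2$.

For $r_{\pi/3}$, take $\Delta=I$, $I_i=\mathbb Z$ and standard Gaussians. Again $\Lambda=1$. The condition $z_1+z_2+z_3\equiv0\pmod3$ has index three, so the amplitude tends to $1/3$.

In both cases $U^2$ fixes the tensor power. In the first the state is even, and in the second $U^2$ permutes the copies. The acceptance probabilities thus equal $(1+\langle U\rangle)/2$, and they tend to $3/4$ and $2/3$. Together with Appendix D, this proves Theorems 1–3. ∎

**Proof of Proposition 4.** The unitary $U_\theta$ preserves the photon number of each mode, summed over the two copies. For $j\ne l$, the state $U_\theta|4_j\rangle|4_l\rangle$ has amplitude $c^8$ on $|4_j\rangle|4_l\rangle$ and $s^8$ on $|4_l\rangle|4_j\rangle$. The terms with $j=l$ have total weight $1/n$. This gives the stated amplitude.

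Every pure Gaussian state is proportional to
$$\exp\Big(\tfrac12\sum_{j,l}B_{jl}\hat a_j^\dagger\hat a_l^\dagger+\sum_jy_j\hat a_j^\dagger\Big)|0\rangle,$$
with $B$ symmetric and $\|B\|<1$. For one mode and $0\le B<1$, the squared norm of this vector is
$$(1-B^2)^{-1/2}\exp\Big(\frac{(\operatorname{Re}y)^2}{1-B}+\frac{(\operatorname{Im}y)^2}{1+B}\Big).$$
By Takagi diagonalization, the squared norm in general is at least $\exp((\|B\|_2^2+|y|^2)/2)$.

The coefficient of $|4_j\rangle$ is $\sqrt{24}\,(y_j^4/24+y_j^2B_{jj}/4+B_{jj}^2/8)$. The moduli of these coefficients sum to $O(|y|^4+\|B\|_2^2)$, which is at most a universal constant times the norm. Hence $F_{\mathcal G}(\psi_n)=O(n^{-1/2})$. ∎
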